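# A Coding Scheme with Rate-Limited Feedback that Achieves the Cooperative Sum Capacity on Open Sets of Broadcast Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We propose a coding scheme for the two-receiver discrete memoryless broadcast channel with rate-limited feedback from both receivers. On certain open sets of transition matrices, its sum rate equals the capacity that the receivers would have if they pooled their outputs. This determines the feedback sum capacity on these sets. The channels have strictly positive transition probabilities and need no symmetry, degradedness, or noiseless component.

With perfect feedback, such an open set exists for all output alphabets of size at least two and all input alphabets with $|\mathcal X|\ge|\mathcal Y_1||\mathcal Y_2|$, and feedback strictly increases the sum capacity on it. When one output is binary, this size condition is sharp: for $2\le|\mathcal X|<|\mathcal Y_1||\mathcal Y_2|$, almost every channel falls short of the cooperative bound. For every pair of positive feedback rates there is such an open set with four inputs and binary outputs. On other open sets, with larger alphabets and perfect feedback, feedback multiplies the sum capacity by a factor arbitrarily close to the maximum of two. The sets are obtained by perturbing special channels, and we do not estimate their size.

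**Index Terms.** Broadcast channel, sum capacity, rate-limited feedback, receiver cooperation.

## I. Introduction

The feedback sum capacity of the discrete memoryless broadcast channel (DMBC) is known only for special families. These include physically degraded channels [2], Dueck's channel and its generalization [3], [4], erasure channels [5], [6], and some deterministic channels with state [7]. Each family is defined by exact equalities among transition probabilities. To our knowledge, the feedback sum capacity has not been determined on any set of nontrivial DMBCs of positive Lebesgue measure.

Wu and Wigger [1] used rate-limited feedback as a substitute for receiver cooperation. In their schemes the transmitter relays or processes descriptions of the outputs, so that each receiver profits from what the other has seen. For a large class of channels this moves the achievable rates some way toward those of a channel in which one receiver observes both outputs. It is then natural to ask whether feedback can replace cooperation completely, as it does on Dueck's channel, for channels without exact structure.

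We show that it can, as far as the sum rate is concerned. Our results, all for two receivers that both have a feedback link, are as follows.

- We define a class of *anchor channels* by single-letter conditions. If the feedback rate of Receiver $i$ exceeds the anchor's $H(Y_i|X)$, then every channel sufficiently close to the anchor has feedback sum capacity $\max_{P_X}I(X;Y_1,Y_2)$. For almost all of these channels, the nofeedback sum capacity is strictly smaller (Theorem 2).
- With perfect feedback and outputs of size at least two, such open sets exist whenever $|\mathcal X|\ge|\mathcal Y_1||\mathcal Y_2|$. A converse shows that the cooperative bound is almost never attained for small input alphabets. The two statements match when one output is binary (Theorem 3).
- There are such open sets for arbitrarily small positive feedback rates. There are others on which perfect feedback nearly doubles the sum capacity (Theorem 4).

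Dueck's scheme relies on a bit that both receivers observe without noise, and a generic perturbation destroys this bit. We use instead the two Marton codewords that the receivers decode in the next block. These are merely correlated, and correlation survives perturbation. The main work is to show that noisy correlation suffices to collect the cooperation gain with no loss in rate.

Sections II–IV contain the model, previous bounds, and definitions. Section V explains the idea on a simple scheme. Sections VI and VII state the results, and Section VIII gives examples. Section IX describes the coding scheme, and Section X discusses related work.

### A. Notation

Alphabets are finite, and $\log$ has base 2. We write $Y=(Y_1,Y_2)$, $\mathcal Y=\mathcal Y_1\times\mathcal Y_2$, and $m_i=|\mathcal Y_i|$. The symbols $U$ and $S$ also denote pairs. Boldface letters denote blocks, $H_b$ is the binary entropy function, and $\mathbf 1$ is the all-one column vector. Addition in $\mathbb F_2^g$ is $\oplus$, and convolution of probability mass functions (pmfs) on this group is $*$. Distances between pmfs are in total variation. "Open" and "almost every" refer to the Euclidean topology and Lebesgue measure on the transition matrices with given alphabets.

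## II. Channel Model

We use the model of [1]. The channel has transition matrix $W(y|x)$, with rows $W_x$. The transmitter sends independent uniform messages of rates $R_1$ and $R_2$ to Receivers 1 and 2. After each channel use, Receiver $i$ may send a function of its past outputs over a noiseless feedback link. Over $N$ channel uses, the product of the sizes of its feedback alphabets is at most $2^{NR_{\mathrm{Fb},i}}$. Each input is a function of the messages and the past feedback signals.

The capacity region is the closure of the set of rate pairs achievable with vanishing average error probability. We denote its largest sum rate by $C_{\mathrm{Fb}}$, and by $C_{\mathrm{NoFB}}$ when both feedback rates are zero. *Perfect feedback* means $R_{\mathrm{Fb},i}\ge\log m_i$ for $i=1,2$. The *cooperative capacity* is
$$C_{\mathrm{Coop}}:=\max_{P_X}I(X;Y_1,Y_2).$$
We call a maximizing input pmf *optimal*. An input pmf with output pmf $q$ is optimal if and only if $D(W_x\|q)$ is constant on its support and no larger elsewhere. The constant is then $C_{\mathrm{Coop}}$ [8].

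## III. Previous Inner and Outer Bounds

### A. DMBC without feedback

Marton's inner bound [9] contains the pair $(I(U_1;Y_1),I(U_2;Y_2))$ whenever $U_1,U_2$ are independent and $X$ is a function of them.

The nofeedback capacity depends only on the two marginal channels. This gives Sato's bound [10]: if $W'$ has the same marginals as $W$, then
$$C_{\mathrm{NoFB}}(W)\le C_{\mathrm{Coop}}(W').\tag{1}$$

### B. DMBC with feedback

The cut-set bound gives $R_i\le\max_{P_X}I(X;Y_i)$ and $R_1+R_2\le C_{\mathrm{Coop}}$. Hence
$$C_{\mathrm{Fb}}\le\min\{C_{\mathrm{Coop}},\,2C_{\mathrm{NoFB}}\}.\tag{2}$$
By the Ozarow–Leung bound [11], [1, Sec. III], every pair in the feedback capacity region satisfies
$$R_1\le I(U_0;Y_1),\qquad R_2\le I(X;Y|U_0)\tag{3}$$
for some Markov chain $U_0-X-Y$.

### C. Standard tools

We use the Slepian–Wolf theorem [8] and the following four facts.

1. *Hashing* [8], [12]. Let $(A^\ell,O^\ell)$ be i.i.d., and let $r=0$ or $0<r<H(A|O)$. There are maps $\phi_\ell$ into $\{1,\dots,\lfloor2^{\ell r}\rfloor\}$ such that the law of $(\phi_\ell(A^\ell),O^\ell)$ is within $o(1)$ of the law in which the index is uniform and independent of $O^\ell$.
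2. *Continuity of entropy* [8]. Two pmfs at distance $o(1)$ on a set of size $2^{O(n)}$ have entropies that differ by $o(n)$.
3. *Linear codes* [13], [8]. Let $\mathbf V$ consist of $n$ i.i.d. copies of $V\in\mathbb F_2^g$, and let $\mathbf E$ be an independent string of $rn$ i.i.d. Bernoulli$(p)$ bits. If $H(V)<r(1-H_b(p))$, there are binary matrices $L$ such that $\mathbf V$ can be recovered from $L\mathbf V\oplus\mathbf E$ with vanishing error probability. One obtains $L$ by composing a linear source code with a linear channel code.
4. *Gallager's codes* [14]. For every integer $d\ge2$ there is a $\gamma\in(0,1)$ with the following property. For all large multiples $k$ of 3, some binary $dk\times k$ matrix has three ones per row and $3d$ ones per column, and any set of at most $\gamma dk$ of its rows is linearly independent. It is the transposed parity-check matrix of a regular low-density code with linear minimum distance.

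## IV. Definitions

**Definition 1.** A pair $(K_1,K_2)$ is *generated locally* from $(A_1,A_2)$ if $P_{K_1K_2|A_1A_2}=P_{K_1|A_1}P_{K_2|A_2}$.

In this case
$$H(K_1,K_2|A_1,A_2)=H(K_1|A_1)+H(K_2|A_2).\tag{4}$$

**Definition 2.** For $\rho\in(0,1)$, a *$\rho$-pair* consists of a uniform bit $K_1$ and the bit $K_2=K_1\oplus E$, where $E$ is Bernoulli$((1-\rho)/2)$ and independent of $K_1$. Put
$$c(\rho):=1-H_b\big((1-\rho)/2\big).$$
Let $\Gamma(A_1;A_2)$ be the supremum of $j\,c(\rho)$ over all $j\ge0$ and $\rho$ such that $j$ independent $\rho$-pairs can be generated locally from one copy of $(A_1,A_2)$.

By Lemma 1 ahead, $\Gamma(A_1;A_2)>0$ whenever $A_1$ and $A_2$ are dependent.

**Definition 3 (Anchor).** Let $X=(X_0,X_1,X_2)$ take values in $\mathcal X_0\times\mathcal X_1\times\mathcal X_2$, where $\mathcal X_0=\mathbb F_2^{g_0}$ and $g_0\ge0$. A pmf $P^0_{XY}$ is an *anchor* if the following hold.

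- (a) For some strictly positive pmf $q$ and strictly positive conditional pmfs $P_1,P_2$,
$$P^0(x,y)=q(y)\sum_{z_1\oplus z_2=x_0}P_1(z_1,x_1|y_1)\,P_2(z_2,x_2|y_2).\tag{5}$$
- (b) $H(X_0)<\Gamma(X_1;X_2)$.
- (c) The matrix $(P^0(x,y))_{x,y}$ has rank $m_1m_2$.

A DMBC with $|\mathcal X|=m_1m_2$ is an *anchor channel* if, together with an optimal input pmf, it forms an anchor.

**Remark 1.** When $X_0$ is constant, (a) says that $(X_1,X_2)$ is generated locally from $(Y_1,Y_2)$, and (b) says only that $X_1$ and $X_2$ are dependent.

## V. Motivation: A Simple Scheme

This section is informal and is not used in the proofs.

### A. A noiseless common bit

Consider a channel whose outputs are uniform bits with $Y_1\oplus Y_2=X_0$. Neither receiver alone learns anything. Suppose that a noiseless common bit is also available. To convey a bit $S_i$ to each Receiver $i$, the transmitter sends $X_0=S_1\oplus S_2$. After the feedback it broadcasts
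$$K=S_1\oplus Y_1=S_2\oplus Y_2.$$
Both receivers decode, and the cooperative bound of two bits is met. This is Dueck's idea [3].

### B. A noisy key

Now replace the common bit by a code that delivers a string $\mathbf K_i$ of length $k$ to each Receiver $i$, provided that the two strings look like $k$ independent $\rho$-pairs. Marton coding imposes a constraint of this kind. Such a code carries $2k-k\,c(\rho)$ bits.

Let $L$ generate a good linear code of length $k$ and dimension $n<k\,c(\rho)$. The transmitter chooses message strings with
$$S_1\oplus S_2=L\mathbf X_0\oplus\mathbf E,$$
where $\mathbf E$ is a typical noise pattern, and sends $\mathbf X_0$. After the feedback it delivers $\mathbf K_i=S_i\oplus L\mathbf Y_i$. This is allowed because $\mathbf K_1\oplus\mathbf K_2=\mathbf E$. Receiver $i$ recovers $S_i$, and the pair $(S_1,S_2)$ carries $2k-k\,c(\rho)+n$ bits. Again the whole cooperation gain is obtained.

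### C. Extensions

After a generic perturbation, the posterior of the input is no longer the law of a sum of two locally generated terms. We restore this property exactly by letting the two terms depend on several weakly correlated bits per channel use. That takes more correlated pairs than the Marton code supplies. We therefore show how to stretch a few pairs into many weaker, independent ones.

## VI. New Achievable Rate and Capacity Results

**Theorem 1.** Every anchor $P^0_{XY}$ has a neighborhood, in the set of all pmfs on $\mathcal X\times\mathcal Y$, with the following property. For each $P_{XY}$ in the neighborhood, the DMBC $P_{Y|X}$ satisfies
$$C_{\mathrm{Fb}}\ge I(X;Y_1,Y_2)$$
whenever $R_{\mathrm{Fb},i}>H(Y_i|X)$ for $i=1,2$. All quantities are evaluated under $P_{XY}$.

*Proof:* See Section IX. ∎

**Theorem 2.** Let $W^0$ be an anchor channel, and assume $R_{\mathrm{Fb},i}>H(Y_i|X)$ for $i=1,2$ under the corresponding anchor. Then every $W$ in some open neighborhood of $W^0$ satisfies
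$$C_{\mathrm{Fb}}(W)=C_{\mathrm{Coop}}(W)=\log\sum_{y\in\mathcal Y}2^{-(W^{-1}h)_y},\tag{6}$$
where $h_x$ is the entropy of $W_x$. Outside a relatively closed null subset of this neighborhood, $C_{\mathrm{NoFB}}(W)<C_{\mathrm{Fb}}(W)$.

*Proof:* The last expression in (6) is Muroga's formula [15], whose derivation we recall. Near $W^0$ the matrix $W$ is positive and invertible. Define the pmf $q_W(y)\propto2^{-(W^{-1}h)_y}$ and the row vector $p_W=q_WW^{-1}$, whose entries sum to one. Then $q_W$ is the only pmf $q$ for which $D(W_x\|q)$ does not depend on $x$, and the common value is the right side of (6).

The optimal input of the anchor has full support, so it equals $p_{W^0}$. Hence $p_W$ is positive, and thus optimal, for all $W$ near $W^0$. The pmf $p_W(x)W(y|x)$ is continuous in $W$. Theorem 1 and (2) now give (6) on a ball around $W^0$.

For the last claim, fix an input $x^*$. Let $\Delta(y)$ equal $+1$ at $(1,1)$ and $(2,2)$, equal $-1$ at $(1,2)$ and $(2,1)$, and vanish elsewhere, where $1,2$ label two letters of each output alphabet. Let $W^{[s]}$ be $W$ with $s\Delta$ added to row $x^*$. This leaves both marginal channels unchanged. By (1), we have $C_{\mathrm{NoFB}}(W)<C_{\mathrm{Coop}}(W)$ whenever
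$$\varphi(W):=\frac{d}{ds}C_{\mathrm{Coop}}(W^{[s]})\Big|_{s=0}\ne0.\tag{7}$$

The function $\varphi$ is real analytic by (6). It therefore suffices to show that it does not vanish identically. If it did, $C_{\mathrm{Coop}}(W^{[s]})$ would be constant in $s$. The mutual information of $W^{[s]}$ under the fixed input $p_W$ would then have a local maximum at $s=0$. But its second derivative there is
$$(\log e)\sum_y\Delta(y)^2\left(\frac{p_W(x^*)}{W(y|x^*)}-\frac{p_W(x^*)^2}{q_W(y)}\right)>0,$$
because $q_W(y)>p_W(x^*)W(y|x^*)$. ∎

## VII. Usefulness of Feedback

We next ask for which alphabets the relation
$$C_{\mathrm{NoFB}}<C_{\mathrm{Fb}}=C_{\mathrm{Coop}}\tag{8}$$
can hold on an open set.

**Theorem 3.** Let $m_1,m_2\ge2$, and assume perfect feedback.

1. If $|\mathcal X|\ge m_1m_2$, then (8) holds on a nonempty open set of strictly positive DMBCs.
2. If $2\le|\mathcal X|\le m_1m_2-\min\{m_1,m_2\}+1$, then $C_{\mathrm{Fb}}<C_{\mathrm{Coop}}$ for almost every DMBC.

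*Proof:* See Appendix C. ∎

**Corollary 1.** Assume perfect feedback, $|\mathcal X|\ge2$, and $\min\{m_1,m_2\}=2$. The DMBCs with $C_{\mathrm{Fb}}=C_{\mathrm{Coop}}$ have positive measure if and only if $|\mathcal X|\ge m_1m_2$.

**Theorem 4.**

1. For any $R_{\mathrm{Fb},1},R_{\mathrm{Fb},2}>0$, relation (8) holds on a nonempty open set of strictly positive DMBCs with four inputs and binary outputs.
2. For every $\varepsilon>0$ there are alphabets and a nonempty open set of strictly positive DMBCs on which, with perfect feedback,
$$C_{\mathrm{Fb}}=C_{\mathrm{Coop}}>(2-\varepsilon)\,C_{\mathrm{NoFB}}.$$

*Proof:* See Examples 1 and 2 in the next section. ∎

By (2), the factor two cannot be exceeded.

## VIII. Examples

**Example 1.** Let $X_0$ be constant and $x_i,y_i\in\{-1,+1\}$. For $\rho,\beta\in(0,1)$, set
$$W^0(y|x)=\frac{(1+\rho y_1y_2)(1+\beta x_1y_1)(1+\beta x_2y_2)}{4(1+\rho\beta^2x_1x_2)}.\tag{9}$$
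Under the input pmf $(1+\rho\beta^2x_1x_2)/4$, the joint pmf has the form (5), with $q(y)=(1+\rho y_1y_2)/4$ and $P_i(x_i|y_i)=(1+\beta x_iy_i)/2$. Both matrices $P_i$ are invertible, and $(X_1,X_2)$ is a $\rho\beta^2$-pair up to relabeling. So this pmf is an anchor.

It remains to make the input optimal. With $s=x_1x_2$, a direct computation gives, in nats,
$$D(W^0_x\|q)=\ln(1-\beta^2)+\frac{2\beta(1+\rho s)}{1+\rho\beta^2s}\operatorname{artanh}\beta-\ln(1+\rho\beta^2s).$$
The values for $s=\pm1$ agree if and only if
$$F(\rho,\beta):=\frac{2\rho\beta(1-\beta^2)}{1-\rho^2\beta^4}\operatorname{artanh}\beta-\operatorname{artanh}(\rho\beta^2)=0.\tag{10}$$
Every solution of (10) thus gives an anchor channel.

As $\beta\to1$, we have $F(1,\beta)\to\frac12\ln2$, whereas $F(\rho,\beta)\to-\operatorname{artanh}\rho$ for fixed $\rho<1$. Choose $\beta_0$ close to 1, and then $\rho<1$ so close to 1 that $F(\rho,\beta_0)>0$. Then (10) has a root $\beta\in(\beta_0,1)$. Hence (10) has solutions arbitrarily close to $(1,1)$.

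Along these solutions, $H(Y_i|X)\le H_b((1-\beta)/2)\to0$. Theorem 2 now proves Part 1 of Theorem 4.

**Example 2.** Fix $\alpha\in(0,1/2)$. Consider the channel with input bits $(a,b)$ and outputs
$$Y_1=b\oplus N_0,\qquad Y_2=Y_1\oplus a\oplus N_1\oplus N_2.\tag{11}$$
The noises are independent, $N_0$ is Bernoulli$(1/2-\alpha)$, and $N_1,N_2$ are Bernoulli$(\alpha)$. In the coordinates $(Y_1,Y_1\oplus Y_2)$, this is a product of two invertible binary symmetric channels. The uniform input is optimal and makes $Y$ independent of the noises. Since
$$a=(Y_1\oplus N_1)\oplus(Y_2\oplus N_2),\qquad b=Y_1\oplus N_0,$$
the joint pmf has the form (5) with $X_0=a$ and $X_1=b$.

Let $W^0$ be the product of $k$ copies of (11) and $k+1$ copies of (9), where $(\rho,\beta)$ solves (10). Conditions (a) and (c) and the optimality of the input are preserved under products. Moreover,
$$H(X_0)=k<(k+1)\,c(\rho\beta^2)\le\Gamma(X_1;X_2)$$
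when $(\rho,\beta)$ is close to $(1,1)$. So $W^0$ is an anchor channel, with $H(Y_i|X)<\log m_i$ and
$$C_{\mathrm{Coop}}(W^0)\ge(k+1)\,c(\beta)+k\,c\big((1-2\alpha)^2\big).\tag{12}$$

Form $W'$ by replacing each copy of (11) with the channel that has the same marginals and conditionally independent outputs. Each marginal of (11) has capacity at most $c(2\alpha)$. Therefore
$$C_{\mathrm{Coop}}(W')\le(k+1)\big(2-c(\rho)\big)+2k\,c(2\alpha).\tag{13}$$
As $\alpha\to0$ and $(\rho,\beta)\to(1,1)$, the ratio of the right sides of (12) and (13) tends to $(2k+1)/(k+1)$. Choose the parameters so that it exceeds $2-\varepsilon$.

For $W$ near $W^0$, the matrix $W'+(W-W^0)$ is a channel, because $W'$ is strictly positive. It has the same marginals as $W$. Theorem 2, the bound (1), and the continuity of $C_{\mathrm{Coop}}$ prove Part 2 of Theorem 4.

## IX. Coding Scheme (Theorem 1)

### A. Building blocks

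The following four lemmas are proved in Appendix A.

**Lemma 1.** If $A_1$ and $A_2$ are dependent, then $\Gamma(A_1;A_2)>0$. Moreover, suppose that $j$ independent $\rho'$-pairs can be generated locally from $(A_1,A_2)$, and let $0<\rho<\rho'$. Then $j$ independent $\rho$-pairs can be generated locally from every pair on the same alphabets whose pmf is sufficiently close to that of $(A_1,A_2)$.

**Lemma 2 (Stretching).** For every $\rho\in(0,1)$ and integer $d\ge2$, there is a $\theta\in(0,1)$ with the following property. As $k\to\infty$ through multiples of 3, one can generate locally from $k$ independent $\rho$-pairs two strings whose joint law is within $o(1)$ of that of $dk$ independent $\theta$-pairs.

**Lemma 3 (Additive shares).** Let $G=\mathbb F_2^g$ and $\theta\in(0,1)$. For $i=1,2$ and $a_i\in\mathcal A_i$, let $\mu_i(\cdot|a_i)$ be strictly positive pmfs on $G$. Let $(\xi_1,\xi_2)$ consist of $|\mathcal A_2|$ independent $\theta$-pairs. If a conditional pmf $\kappa(\cdot|a_1,a_2)$ is sufficiently close to $\mu_1(\cdot|a_1)*\mu_2(\cdot|a_2)$ for all $(a_1,a_2)$, then one can generate $(V_1,V_2)$ locally from $((a_1,\xi_1),(a_2,\xi_2))$ so that
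$$V_1\oplus V_2\sim\kappa(\cdot|a_1,a_2)\quad\text{for all }(a_1,a_2).$$

The last lemma turns a causal random process into a feedback code.

**Lemma 4 (Block-Markov binning).** For $b=1,\dots,B$, generate finite random variables in the following order:

- $A^{(b)}=(A_1^{(b)},A_2^{(b)})$, from any conditional pmf given the past $\Pi^{(b)}:=(A^{(b')},\mathbf Y^{(b')})_{b'<b}$;
- $\mathbf X^{(b)}\in\mathcal X^n$, from any conditional pmf given $A^{(b)}$;
- $\mathbf Y^{(b)}$, by passing $\mathbf X^{(b)}$ through the DMBC.

If $\sum_bH(\mathbf Y_i^{(b)}|\mathbf X^{(b)})<BnR_{\mathrm{Fb},i}$ for $i=1,2$, then
$$BnC_{\mathrm{Fb}}\ge\sum_{b=1}^BH(A^{(b)}|\Pi^{(b)})-\sum_{i=1}^2H\big(A_i^{(1)},\dots,A_i^{(B)}\,\big|\,\mathbf Y_i^{(1)},\dots,\mathbf Y_i^{(B)}\big).\tag{14}$$

### B. Choice of the auxiliaries

We may assume that $\mathcal X_i=\mathbb F_2^{g_i}$ for $i=1,2$. Otherwise, choose surjections $\mathbb F_2^{g_i}\to\mathcal X_i$ and replace $X_1$ and $X_2$ by independently drawn uniform preimages. This preserves Definition 3, maps nearby pmfs to nearby pmfs, and only duplicates input letters. Thus $\mathcal X$ is a group $G=\mathbb F_2^g$.

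*1) Marton auxiliaries at the anchor:* By (b), there are $j\ge1$, $0<\rho<\rho'<1$, and a positive integer $d_0$ such that $j$ independent $\rho'$-pairs can be generated locally from $(X_1,X_2)$, and $H(X_0)<(j-1/d_0)\,c(\rho)$. Let $\mathcal N$ be an open neighborhood of the pmf of $(X_1,X_2)$ as provided by Lemma 1.

Define a conditional pmf $T^0(u|x)$ as follows. Independently for $i=1,2$, let $U_i=X_i$ with probability $1-\eta$, and otherwise draw $U_i$ uniformly from $\mathcal X_i$. Put
$$V:=X\oplus(0,U_1,U_2).$$
Fix $\eta>0$ so small that, under $P^0T^0$,
$$P_U\in\mathcal N\qquad\text{and}\qquad H(V)<(j-1/d_0)\,c(\rho).\tag{15}$$
By (5), $U$ is generated locally from $Y$. Let $\Psi$ be the matrix of this conditional pmf $P_{U|Y}$, with rows indexed by $y$.

*2) Marton auxiliaries near the anchor:* For $P_{XY}$ near $P^0_{XY}$, let $\Phi$ be the matrix of $P_{X|Y}$, with rows indexed by $y$. By (c) it has full row rank. Define
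$$T:=T^0+\Phi^{\mathsf T}(\Phi\Phi^{\mathsf T})^{-1}(\Psi-\Phi T^0).$$
Then $T\mathbf 1=\mathbf 1$ and $\Phi T=\Psi$. At the anchor, $T=T^0$, which is strictly positive. So $T$ is a strictly positive conditional pmf near the anchor.

Let $(U,X,Y)\sim P(x,y)T(u|x)$. Then $U-X-Y$ is a Markov chain, and $U$ is still generated locally from $Y$. By continuity, (15) still holds.

*3) Additive shares of $V$:* Put $a_i=(u_i,y_i)$ and $\mathcal A_i=\mathcal X_i\times\mathcal Y_i$. Let $\kappa(\cdot|a_1,a_2)$ be the conditional pmf of $V$ given $(U,Y)$. It depends continuously on $P_{XY}$.

At the anchor, with $Z_1,Z_2$ as in (5),
$$V=(Z_1,X_1\oplus U_1,0)\oplus(Z_2,0,X_2\oplus U_2).$$
Given $(U,Y)$, the two summands are independent. The $i$-th has a pmf $\kappa_i(\cdot|a_i)$ whose support is the whole subgroup $G_i$, where
$$G_1=\mathcal X_0\times\mathcal X_1\times\{0\},\qquad G_2=\mathcal X_0\times\{0\}\times\mathcal X_2.$$

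Let $\omega_i$ be uniform on $G_i$, and let $\delta_0$ be the point mass at zero. For small $\tau>0$, the pmfs
$$\nu_i=(1-\tau)\delta_0+\tau\omega_i,\qquad\kappa_i'=\frac{\kappa_i-\tau\omega_i}{1-\tau}$$
are positive on $G_i$ and satisfy $\kappa_i'*\nu_i=\kappa_i$. Set $\mu_1=\kappa_1'*\nu_2$ and $\mu_2=\kappa_2'*\nu_1$. These are strictly positive on $G=G_1+G_2$, and $\kappa=\mu_1*\mu_2$ at the anchor.

Take $\theta$ from Lemma 2 with $d=d_0|\mathcal A_2|$. The constants chosen so far depend only on the anchor. The neighborhood in Theorem 1 is one on which Step 2 is valid and Lemma 3 applies to $\kappa$. Fix $P_{XY}$ in it.

### C. Two experiments on one block

Let $n$ be a large multiple of $3d_0$. By (15) and Tool 3, there is a binary matrix $L$ with $(j-1/d_0)n$ rows such that $\mathbf V$ can be recovered from $L\mathbf V\oplus\mathbf E$ with error probability $o(1)$. Here $\mathbf E$ is i.i.d. Bernoulli$((1-\rho)/2)$.

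*1) The forward experiment $\tilde P$:* Draw $(\mathbf U,\mathbf X,\mathbf Y)$ i.i.d. Independently, draw $\mathbf E$ and a uniform string $S_1$, and set
$$S_2=S_1\oplus L\mathbf V\oplus\mathbf E.\tag{16}$$
Then $(\mathbf U,S)-\mathbf X-\mathbf Y$ is a Markov chain, so a transmitter can choose $(\mathbf U,S)$ before using the channel. Also, $\mathbf X$ can be recovered from $(\mathbf U,S)$ with error probability $o(1)$. By Fano's inequality,
$$I_{\tilde P}(\mathbf U,S;\mathbf Y)\ge nI(X;Y)-o(n).\tag{17}$$

*2) The local experiment $Q$:* Draw $(\mathbf U,\mathbf Y)$ i.i.d., and let $\mathbf U'$ be an independent copy of $\mathbf U$. It represents the Marton codewords of the next block. Party $i$ holds $(\mathbf U_i,\mathbf Y_i,\mathbf U_i')$. Without communicating, the two parties proceed as follows.

- From $\mathbf U'$ they generate $jn$ independent $\rho$-pairs, which is possible by (15).
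- They stretch $n/d_0$ of these into $|\mathcal A_2|n$ pairs by Lemma 2. The remaining $\rho$-pairs form the strings $\mathbf K_1$ and $\mathbf K_2$.
- At each of the $n$ positions they use $|\mathcal A_2|$ stretched pairs to draw shares as in Lemma 3. This gives $\mathbf V_1$ and $\mathbf V_2$.
- Party $i$ outputs $S_i=L\mathbf V_i\oplus\mathbf K_i$.

Under $Q$, the pair $S$ is generated locally from the two parties' data.

*3) Comparison:* The stretched pairs are independent of $(\mathbf U,\mathbf Y,\mathbf K_1,\mathbf K_2)$. Replacing them by exactly independent $\theta$-pairs changes the law of $(\mathbf U,\mathbf Y,S)$ by $o(1)$.

After this replacement, $(\mathbf U,\mathbf Y,\mathbf V_1\oplus\mathbf V_2)$ has the law of $(\mathbf U,\mathbf Y,\mathbf V)$. The strings $\mathbf K_1$ and $\mathbf E=\mathbf K_1\oplus\mathbf K_2$ are independent of each other and of $(\mathbf U,\mathbf Y,\mathbf V_1,\mathbf V_2)$. Since $\mathbf K_1$ is uniform, $S_1$ is uniform and independent of $(\mathbf U,\mathbf Y,\mathbf V_1\oplus\mathbf V_2,\mathbf E)$, and (16) holds with $\mathbf V=\mathbf V_1\oplus\mathbf V_2$. Consequently,
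$$\big\|Q_{\mathbf U\mathbf YS}-\tilde P_{\mathbf U\mathbf YS}\big\|\le\epsilon_n,\qquad\epsilon_n\to0.\tag{18}$$

### D. The scheme

*1) Encoding:* Draw $\mathbf U^{(1)}$ i.i.d. In block $b$, draw $(S^{(b)},\mathbf X^{(b)})$ from $\tilde P_{S\mathbf X|\mathbf U}$ given $\mathbf U^{(b)}$, and send $\mathbf X^{(b)}$. After learning $\mathbf Y^{(b)}$, draw
$$\mathbf U^{(b+1)}\sim Q_{\mathbf U'|\mathbf U\mathbf YS}\big(\cdot\,\big|\,\mathbf U^{(b)},\mathbf Y^{(b)},S^{(b)}\big).$$
Conditional pmfs are defined arbitrarily on events of probability zero.

*2) Messages, feedback, and decoding:* These are provided by Lemma 4, applied with $A_i^{(b)}=(\mathbf U_i^{(b)},S_i^{(b)})$.

*3) Analysis:* See Appendix B.

## X. Related Setups and Previous Works

### A. Feedback schemes

The schemes of Shayevitz and Wigger [4] and the second scheme of Wu and Wigger [1] turn the feedback into update information for the next block. In [1] this information travels in a cloud center that both receivers decode. Our scheme has no cloud center. The update is contained in the choice of the next pair of Marton codewords. Venkataramanan and Pradhan [16] also carry correlation from one block to the next, and their scheme is the closest in this respect. Lemma 4 combines Gel'fand–Pinsker and Marton binning [17], [9], and we prove it by the method of [12]. The new ingredients are the construction in Sections IX-B and IX-C and its exactness under arbitrary small perturbations.

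### B. Other routes to a cooperative bound

Gastpar, Lapidoth, Steinberg, and Wigger [18] showed that feedback approaches the cooperative bound at high signal-to-noise ratio on the two-user Gaussian broadcast channel with nonsingular noise. Chen, Yang, Özgür, and Goldsmith [19] obtained the full degrees of freedom from outdated state information and a fast noiseless multicast link. Both results are asymptotic. Yao and Jafar [20] achieved Sato's region on every DMBC, using non-signaling assistance in place of feedback.

Zhang, Chen, and Wang [21] combine a rank condition like (c) with a perturbation argument. They use it to show that feedback does not help certain single-user channels with slight memory.

### C. Secure computation and noisy shared randomness

The experiment $Q$ is an approximate private simultaneous messages protocol in the sense of Feige, Kilian, and Naor [22]. Two local messages reveal $\mathbf V$ and almost nothing else about the parties' inputs. Applying the same linear map to two additive shares is the idea of Körner and Marton [23]. Noisy shared randomness cannot be converted locally into common bits [24], which is why we work with it directly. Its use in communication and simulation is studied in [25], [26]. Lemma 2 starts from the standard construction of limited independence from linear codes.

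### D. Remaining questions

We determine only the sum capacity, and we give no estimate of the size of the neighborhoods. When both outputs have at least three letters, Theorem 3 leaves $\min\{m_1,m_2\}-2$ input alphabet sizes undecided.

## Appendix A: Proofs of Lemmas 1–4

### A. Proof of Lemma 1

If $A_1$ and $A_2$ are dependent, some pair $(a_1^*,a_2^*)$ has larger probability than the product of its marginal probabilities. Put $f_i(a)=1\{a=a_i^*\}-\Pr[A_i=a_i^*]$. Draw $K_i$ locally with $\mathsf E[(-1)^{K_i}|A_i]=f_i(A_i)$. The result is a $\rho$-pair with $\rho=\mathsf E[f_1(A_1)f_2(A_2)]>0$.

For the second claim, let $N_\sigma$ be the transition matrix of $j$ independent binary symmetric channels with crossover probability $(1-\sigma)/2$. For $\sigma\in(0,1)$ it is symmetric, positive, and invertible, and $N_\sigma N_{\sigma'}=N_{\sigma\sigma'}$. The joint pmf of $j$ independent $\sigma$-pairs is $2^{-j}N_\sigma$.

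Apply the given local operations to the nearby pair. The resulting joint pmf is a matrix $J$ close to $2^{-j}N_{\rho'}$. With $\sigma=\sqrt{\rho/\rho'}$, define
$$F_1=N_\sigma+\mathbf 1\big(2^{-j}\mathbf 1-N_\sigma J\mathbf 1\big)^{\mathsf T},\qquad F_2=2^{-j}(F_1^{\mathsf T}J)^{-1}N_\rho.$$
At $J=2^{-j}N_{\rho'}$ both matrices equal $N_\sigma$, so both are defined and positive for nearby $J$. We have $F_1\mathbf 1=\mathbf 1$ and $F_1^{\mathsf T}J\mathbf 1=2^{-j}\mathbf 1$, and hence $F_2\mathbf 1=\mathbf 1$. If party $i$ applies the channel $F_i$, the joint pmf becomes $F_1^{\mathsf T}JF_2=2^{-j}N_\rho$. ∎

### B. Proof of Lemma 2

Let the parties hold $\mathbf K_1$ and $\mathbf K_2=\mathbf K_1\oplus\mathbf E$. Let $\Lambda$ and $\gamma$ be the matrix and constant of Tool 4. Party $i$ computes $\Lambda\mathbf K_i$. We first make the coordinates of the difference of these strings independent, and then remove the dependence within $\Lambda\mathbf K_1$.

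Choose $\sigma>0$ with $(1+\sigma)^{3d}-1\le\rho$. For $I\subseteq\{1,\dots,3d\}$, put $w_I=\sigma^{|I|}$ if $|I|$ is even and $w_I=\sigma^{|I|}/\rho$ if $|I|$ is odd. Since $w_\emptyset=1$ and $\sum_{I\ne\emptyset}w_I\le1$,
$$\nu(v)=2^{-3d}\sum_Iw_I(-1)^{\sum_{t\in I}v_t}$$
is a pmf on $\mathbb F_2^{3d}$ with Fourier coefficients $w_I$.

For each column $l$ of $\Lambda$, party 2 draws an independent vector from $\nu$ and adds it to the $3d$ positions in the support of that column. The noise bit $E_l$ affects exactly these positions. Its Fourier coefficient at $I$ is $1$ for even $|I|$ and $\rho$ for odd $|I|$. The combined contribution of column $l$ thus has Fourier coefficients $\sigma^{|I|}$, so its coordinates are i.i.d. Bernoulli$((1-\sigma)/2)$.

Different columns contribute independently, and each position lies in three columns. The parties therefore now hold $\Lambda\mathbf K_1$ and $\Lambda\mathbf K_1\oplus\tilde{\mathbf E}$, where $\tilde{\mathbf E}$ is i.i.d. Bernoulli$((1-\sigma^3)/2)$ and independent of $\mathbf K_1$.

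Finally, each party keeps each position independently with probability $\gamma/4$ and overwrites the others with fresh uniform bits. With probability $1-o(1)$, at most $\gamma dk$ positions are kept by at least one party. On any such set of positions, $\Lambda\mathbf K_1$ is uniform. Hence the output law is within $o(1)$ of the law that would result if $\Lambda\mathbf K_1$ were uniform on $\mathbb F_2^{dk}$. That law consists of independent $\theta$-pairs with $\theta=(\gamma/4)^2\sigma^3$. ∎

### C. Proof of Lemma 3

Index the $\theta$-pairs by $a\in\mathcal A_2$, and put $\chi_{i,a}=(-1)^{\xi_{i,a}}$. Let $\Delta=\kappa-\mu_1*\mu_2$, so that $\sum_v\Delta(v|a_1,a_2)=0$. Let $\zeta>0$ be the smallest entry of $\mu_2$. Party 1 draws $V_1$ from
$$\mu_1(v|a_1)+\frac1{\zeta\theta}\sum_{a\in\mathcal A_2}\chi_{1,a}\,\Delta(v|a_1,a),$$
and party 2 draws $V_2$ from
$$\mu_2(v|a_2)+\zeta\,\chi_{2,a_2}\big(1\{v=0\}-1/|G|\big).$$
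The second expression is a pmf, and so is the first when $\Delta$ is small enough.

Convolve the two pmfs and average over $(\xi_1,\xi_2)$. We have $\mathsf E[\chi_{i,a}]=0$ and $\mathsf E[\chi_{1,a}\chi_{2,a_2}]=\theta\,1\{a=a_2\}$. The convolution of $\Delta$ with a constant is zero. The result is therefore $\mu_1*\mu_2+\Delta=\kappa$. ∎

### D. Proof of Lemma 4

Fix $\delta>0$. Consider a reference experiment consisting of $\ell$ independent copies of the process, run block by block in parallel. For each $b$, apply Tool 1 to the two choices
$$(A,O)=\big(A_1^{(b)},\Pi^{(b)}\big)\quad\text{and}\quad(A,O)=\big(A_2^{(b)},(\Pi^{(b)},A_1^{(b)})\big),$$
each with $r=\max\{0,H(A|O)-\delta\}$. Call the hash values $M_1^{(b)}$ and $M_2^{(b)}$. The sum of all $2B$ rates is at least $\sum_bH(A^{(b)}|\Pi^{(b)})-2B\delta$.

At each of these $2B$ steps, the reference experiment can first draw the hash value given $O^\ell$, and then draw $A^\ell$ given $O^\ell$ and the hash value. The actual transmitter replaces the first draw by a fresh uniform submessage. Make these replacements one at a time, from the last step to the first. By Tool 1, each changes the joint law of all variables by $o(1)$ as $\ell\to\infty$.

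The transmitter needs the past outputs. After block $b$, Receiver $i$ feeds back a Slepian–Wolf index of its $\ell$ output blocks, at a rate slightly above $H(\mathbf Y_i^{(b)}|\mathbf X^{(b)})$. This respects the feedback constraint. The transmitter decodes using its inputs as side information. A decoding error has probability $o(1)$ in the reference experiment. Hence the actual law, including such errors, remains within $o(1)$ of the reference law.

Let $M_i$ collect the submessages for Receiver $i$, and let $\Omega_i$ collect its outputs. In the reference experiment, $M_i$ is a function of the $\ell$ copies of $(A_i^{(b)})_b$. By Tool 2, in the actual experiment
$$H(M_i|\Omega_i)\le\ell\,H\big(A_i^{(1)},\dots,A_i^{(B)}\,\big|\,\mathbf Y_i^{(1)},\dots,\mathbf Y_i^{(B)}\big)+o(\ell).$$
Thus $\ell^{-1}\sum_iI(M_i;\Omega_i)$ is at least the right side of (14), minus $2B\delta+o(1)$.

Now use this inner code repeatedly, with fresh randomness each time. It defines a DMBC without feedback from $(M_1,M_2)$ to $(\Omega_1,\Omega_2)$, one use of which takes $\ell Bn$ channel uses. Since $M_1$ and $M_2$ are independent, the pair $(I(M_1;\Omega_1),I(M_2;\Omega_2))$ is achievable on it by Section III-A. The transmitter's private randomness can then be fixed to a value that does not increase the average error probability. Letting $\ell\to\infty$ and $\delta\to0$ proves (14). ∎

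## Appendix B: Analysis of the Scheme (Theorem 1)

Fix $B$. We claim that $(\mathbf U^{(b)},\mathbf Y^{(b)},S^{(b)},\mathbf U^{(b+1)})$ has a law within $b\epsilon_n$ of $Q_{\mathbf U\mathbf YS\mathbf U'}$.

Suppose that the law of $\mathbf U^{(b)}$ is within $(b-1)\epsilon_n$ of the i.i.d. law, as it is for $b=1$. Then the law of $(\mathbf U^{(b)},S^{(b)},\mathbf X^{(b)},\mathbf Y^{(b)})$ is within $(b-1)\epsilon_n$ of $\tilde P$. The claim for $b$ follows from (18) and the rule for drawing $\mathbf U^{(b+1)}$. Since $\mathbf U'$ is i.i.d. under $Q$, the induction continues.

All alphabets have size $2^{O(n)}$, so Tool 2 applies. In particular,
$$H(\mathbf Y_i^{(b)}|\mathbf X^{(b)})=nH(Y_i|X)+o(n),$$
and the feedback condition of Lemma 4 holds for large $n$.

By the Markov structure of the encoder,
$$\sum_{b=1}^BH(A^{(b)}|\Pi^{(b)})\ge\sum_{b=1}^{B-1}\Big[H(S^{(b)}|\mathbf U^{(b)})+H(\mathbf U^{(b+1)}|\mathbf U^{(b)},\mathbf Y^{(b)},S^{(b)})\Big].$$
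For the $i$-th subtracted entropy in (14), apply the chain rule first to all $\mathbf U_i^{(b)}$ and then to all $S_i^{(b)}$. This bounds it from above by
$$\sum_{b=1}^{B-1}\Big[H(\mathbf U_i^{(b)}|\mathbf Y_i^{(b)})+H(S_i^{(b)}|\mathbf U_i^{(b)},\mathbf Y_i^{(b)},\mathbf U_i^{(b+1)})\Big]+n(\log|\mathcal X_i|+j).$$
Therefore
$$BnC_{\mathrm{Fb}}\ge(B-1)\Theta-n(\log|\mathcal X|+2j)-o(n),\tag{19}$$
where, with all entropies evaluated under $Q$,
$$\Theta:=H(S|\mathbf U)+H(\mathbf U'|\mathbf U,\mathbf Y,S)-\sum_{i=1}^2\Big[H(\mathbf U_i|\mathbf Y_i)+H(S_i|\mathbf U_i,\mathbf Y_i,\mathbf U_i')\Big].$$

Under $Q$, both $\mathbf U$ and $S$ are generated locally. By (4), the last sum equals $H(\mathbf U|\mathbf Y)+H(S|\mathbf U,\mathbf Y,\mathbf U')$.

Next, expand $H(S,\mathbf U'|\mathbf U,\mathbf Y)$ in both orders. Since $\mathbf U'$ is independent of $(\mathbf U,\mathbf Y)$ and has the law of $\mathbf U$,
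$$H(\mathbf U'|\mathbf U,\mathbf Y,S)-H(S|\mathbf U,\mathbf Y,\mathbf U')=H(\mathbf U)-H(S|\mathbf U,\mathbf Y).$$
It follows that
$$\Theta=I_Q(\mathbf U;\mathbf Y)+I_Q(S;\mathbf Y|\mathbf U)=I_Q(\mathbf U,S;\mathbf Y)\ge nI(X;Y)-o(n),$$
where the inequality uses (17), (18), and Tool 2.

Insert this in (19), divide by $Bn$, and let first $n\to\infty$ and then $B\to\infty$. We obtain $C_{\mathrm{Fb}}\ge I(X;Y)$. ∎

## Appendix C: Proof of Theorem 3

### A. Proof of Part 1

We first construct an anchor channel with constant $X_0$ and $\mathcal X_i=\mathcal Y_i=\{1,\dots,m_i\}$. For $\beta_i\in(0,1)$, let
$$P_i(x_i|y_i)=\frac{1-\beta_i}{m_i}+\beta_i1\{x_i=y_i\},\qquad f_i(y_i)=1\{y_i=1\}-\frac1{m_i}.$$
For small $t_1,t_2,r$, let $q(y)=(1+\psi(y))/(m_1m_2)$, where
$$\psi=t_1f_1+t_2f_2+(t_1t_2+r)f_1f_2.$$
The joint pmf $qP_1P_2$ satisfies (a) and (c). Its input marginal is
$$p(x)=\frac{(1+t_1\beta_1f_1(x_1))(1+t_2\beta_2f_2(x_2))+r\beta_1\beta_2f_1(x_1)f_2(x_2)}{m_1m_2}.$$
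For $r\ne0$ this is not a product pmf, so (b) holds as well. It remains to make $p$ optimal for the resulting channel $W$.

Let $\mathsf E_x$ and $\operatorname{Cov}_x$ refer to the product pmf $y\mapsto P_1(x_1|y_1)P_2(x_2|y_2)$. In nats,
$$D(W_x\|q)=\frac{\mathsf E_x[(1+\psi)\ln(P_1P_2)]}{1+\mathsf E_x\psi}-\ln\frac{1+\mathsf E_x\psi}{m_1m_2}.\tag{20}$$
By symmetry, this depends only on whether $x_1=1$ and whether $x_2=1$. It can therefore be written as
$$e_0+e_1f_1(x_1)+e_2f_2(x_2)+e_3f_1(x_1)f_2(x_2),$$
with coefficients analytic in the parameters. We need $e_1=e_2=e_3=0$ for some $r\neq0$. These three coefficients vanish at $t_1=t_2=r=0$.

The first-order term of (20) in $\psi$ is $\operatorname{Cov}_x(\psi,\ln(P_1P_2))-\mathsf E_x\psi$. A direct computation gives $\mathsf E_xf_i=\beta_if_i(x_i)$ and $\operatorname{Cov}_x(f_i,\ln P_i)=\lambda_i\beta_if_i(x_i)$, where
$$\lambda_i=\frac{1-\beta_i}{\beta_i}\Big(\beta_i+\frac{1-\beta_i}{m_i}\Big)\ln\Big(1+\frac{m_i\beta_i}{1-\beta_i}\Big).$$
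Hence the Jacobian of $(e_1,e_2,e_3)$ with respect to $(t_1,t_2,r)$ at the origin is diagonal, with entries
$$(\lambda_1-1)\beta_1,\qquad(\lambda_2-1)\beta_2,\qquad(\lambda_1+\lambda_2-1)\beta_1\beta_2.$$

We have $\lambda_i\to1$ as $\beta_i\to0$, and $\lambda_i\to0$ as $\beta_i\to1$. Fix $\beta_2$ with $\lambda_2=1/2$. Let $\beta_1$ range over a compact interval on which $\lambda_1\in[1/4,3/4]$, with the values $3/4$ and $1/4$ at the endpoints.

By the implicit function theorem, for small $r$ there are smooth functions $t_i(r,\beta_1)=O(r^2)$ that make $e_1=e_2=0$. With this choice,
$$e_3=(\lambda_1-1/2)\beta_1\beta_2\,r+O(r^2),$$
uniformly on the interval. For a small fixed $r>0$, the signs at the two endpoints differ. So $e_3=0$ for some $\beta_1$, and we have an anchor channel.

For this channel $H(Y_i|X)<\log m_i$. Theorem 2 thus proves the claim when $|\mathcal X|=m_1m_2$.

For larger input alphabets, take a square matrix $W$ in the ball of Theorem 2 that satisfies (7). Append strictly positive rows whose divergence from $q_W$ is less than $C_{\mathrm{Coop}}(W)$. These conditions define a nonempty open set. By the optimality condition of Section II, the new rows change neither $C_{\mathrm{Coop}}(W)$ nor, for small $s$, $C_{\mathrm{Coop}}(W^{[s]})$. They cannot decrease $C_{\mathrm{Fb}}$. So (8) persists. ∎

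### B. Proof of Part 2

Assume without loss of generality that $m_1\le m_2$. After discarding a null set, $W$ is strictly positive and has linearly independent rows. In particular, $C_{\mathrm{Coop}}>0$. Suppose that a pair in the feedback capacity region satisfies $R_1+R_2=C_{\mathrm{Coop}}$.

If $R_1=0$, some input pmf has $I(X;Y_2)=C_{\mathrm{Coop}}$, and hence $I(X;Y_1|Y_2)=0$. Then two rows of $W$ induce the same conditional pmf of $Y_1$ given $Y_2$. This happens only on a null set.

If $R_1>0$, then (3) gives $I(U_0;Y_1)>0$ and
$$C_{\mathrm{Coop}}\le I(X;Y)-I(U_0;Y_2|Y_1).$$
So $P_X$ is optimal and $U_0-Y_1-Y_2$ is a Markov chain. Let $q$ be the output pmf. For some $u_0$ we then have $P_{Y|U_0}(y|u_0)=q(y)f(y_1)$ with $f$ nonconstant. Consequently the two spaces
$$\mathcal L=\operatorname{span}\{W_x-q:\ P_X(x)>0\},\qquad\mathcal F=\{y\mapsto q(y)f(y_1):\ \mathsf E_qf=0\}$$
have a nonzero vector in common. We show that this also happens only on a null set.

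Fix the support of $P_X$, of size $k\ge2$. Let $\mathcal O$ be the set of strictly positive stochastic $k\times m_1m_2$ matrices that have independent rows and an optimal input of full support. The Hessian of $I(X;Y)$ in $P_X$ is negative definite on $\mathcal O$. By the implicit function theorem, $\mathcal O$ is open and $q$ is an analytic function on it.

Consider the matrix whose rows are the $k$ rows of $W$ and the $m_1$ vectors $q(y)1\{y_1=a\}$. We have $\mathcal L\cap\mathcal F\ne\{0\}$ if and only if all its minors of order $k+m_1-1$ vanish. So the exceptional matrices form the zero set of an analytic function on $\mathcal O$. This set is null provided that its complement is dense.

To prove density, fix $W\in\mathcal O$ with optimal input $p$ and output $q$. The spaces $\mathcal L$ and $\mathcal F$ lie in the space of zero-sum vectors on $\mathcal Y$, which has dimension $m_1m_2-1$. By assumption,
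$$\dim\mathcal L+\dim\mathcal F=(k-1)+(m_1-1)\le m_1m_2-1.$$
Hence there are linear maps $M$ of that space, arbitrarily close to the identity, with $M\mathcal L\cap\mathcal F=\{0\}$. Define
$$W'_x=q+s_xM(W_x-q).$$
Divergence from $q$ is strictly increasing along rays from $q$. We can therefore choose $s_x$, tending to 1 as $M$ tends to the identity, so that $D(W'_x\|q)=C_{\mathrm{Coop}}(W)$ for every $x$.

The input pmf proportional to $p(x)/s_x$ produces the output $q$ on $W'$, and is thus optimal. So $W'$ lies in $\mathcal O$, is arbitrarily close to $W$, and has the spaces $M\mathcal L$ and $\mathcal F$. It is not exceptional.

Fubini's theorem over the unused rows and a union over the finitely many supports complete the proof. ∎
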